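# Optimal Rates for Learning with Label Proportions under Distribution Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Learning from Label Proportions (LLP) on a drifting stream. Each bag consists of $k$ consecutive examples, only its average label is revealed, and the data distribution moves by at most $\Delta$ in total variation per example. We determine the minimax regret up to universal constants, for every bag size, drift and stream length, and every class of VC dimension $d\ge2$. On a long stream it is
$$\min\Big\{1,\ (dk\Delta)^{1/3}+(dk^4\Delta^3)^{1/4}+(dk^7\Delta^5)^{1/4}\Big\}.$$
Only the first term is suggested by the i.i.d. theory. For fixed $d$, vanishing regret is possible exactly when $\Delta=o(k^{-7/5})$. No method that treats a bag as an unordered set reaches this threshold. An optimal algorithm compares the examples on the two sides of the border between adjacent bags. We also obtain optimal fast rates for square loss and an optimal stochastic gradient method.

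## 1. Introduction

In Learning from Label Proportions (LLP), training examples are grouped into *bags*. The learner sees every feature vector but only the average label of each bag, and must predict individual labels. A leading application is conversion modeling in advertising, where conversions are reported in aggregate for privacy reasons.

For i.i.d. examples the problem is well understood. Busa-Fekete et al. (2025) showed that, under square loss, bags of size $k$ cost essentially a factor $k$ in sample size, and Applebaum et al. (2025) extended the upper bound to general losses. When reports are produced in batches, however, a bag is a stretch of time, and the population changes with time. Busa-Fekete et al. (2025, Section 7) list drift, within bags or across bags, as an open direction. This paper resolves it.

With individual labels, the optimal regret under drift $\Delta$ is of order $(d\Delta)^{1/3}$ (Barve & Long, 1997; Long, 1999). If a bag is worth one labeled example, one expects the LLP rate $(dk\Delta)^{1/3}$, and hence learnability whenever $\Delta\ll1/k$. This expectation is false. For constant $d$ and a long stream, the orders of magnitude are as follows.

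| Drift per example | Optimal regret | Optimal regret from unordered bags (up to a factor $\log k$) |
|---|---|---|
| $\Delta\le k^{-8/5}$ | $(k\Delta)^{1/3}$ | $(k\Delta)^{1/3}$ |
| $k^{-8/5}\le\Delta\le k^{-3/2}$ | $k\Delta^{3/4}$ | $k^3\Delta^2$ |
| $k^{-3/2}\le\Delta\le k^{-7/5}$ | $k^{7/4}\Delta^{5/4}$ | $1$ |
| $k^{-7/5}\le\Delta$ | $1$ | $1$ |

The reason is confounding. Random bags are informative because a bag that happens to contain more likely positives tends to have a higher count. These chance fluctuations have relative size $k^{-1/2}$, so a very small joint drift of the features and the base rate can imitate them or cancel them.

There is one thing that gradual drift cannot imitate. The last example of a bag contributes to that bag's count and the next example does not, although the two have almost the same distribution. Our algorithm uses this discontinuity. It pairs adjacent bags, keeps the examples near their common border, and assigns them surrogate labels computed from the two proportions. Our lower bound shows that nothing else in the data improves on this by more than a constant factor.

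The same surrogate labels give optimal fast rates for square loss and an optimal stochastic gradient method for convex losses. An unknown $\Delta$ costs only a doubly logarithmic factor. Finally, if the bags can be redesigned, interleaving two of them restores the rate $(dk\Delta)^{1/3}$, and no partition fixed in advance does better.

### 1.1. Related work

For i.i.d. bags, guarantees are known for proportion matching (Yu et al., 2014; Li et al., 2024) and for debiased losses (Busa-Fekete et al., 2023; Li et al., 2024). The closest work is on the low-variance losses of Busa-Fekete et al. (2025) and Applebaum et al. (2025). All these losses ignore the order within a bag, so the last column of the table limits them, however the bags are windowed or weighted. Our surrogate label is that of Busa-Fekete et al. (2023), with the base rate replaced by the proportion in the neighboring bag. Pairing plays the role that centering plays in Busa-Fekete et al. (2025).

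Other work lets bags differ while keeping something exactly invariant, such as the class-conditional distributions (Quadrianto et al., 2008; Scott & Zhang, 2020) or the conditional law of the label (Ma et al., 2026). We assume no such invariance. The preprint *No Labels, Some Problems* (2026) considers LLP on data streams and the effect of spatial bagging on identifiability. We know of no earlier minimax rate for LLP under drift.

Our drift model is due to Bartlett (1992); see also Helmbold & Long (1994). Mazzetto & Upfal (2023) adapt to unknown drift with individual labels.

Several ideas come from statistics. That group-level correlations can misrepresent individual ones is the ecological fallacy (Robinson, 1950). Comparing the two sides of a cutoff is the principle of regression discontinuity (Thistlethwaite & Campbell, 1960), and Hoxby (2000) uses chance differences between adjacent cohorts for identification. Our warmup is close in spirit to lower bounds for variance estimation with a rough mean (Wang et al., 2008). Our main lower bound integrates by parts against a prior, as in the van Trees inequality (Gill & Levit, 1995).

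## 2. Preliminaries

The examples $(x_t,y_t)\in\mathcal X\times\{0,1\}$, $t=1,\dots,n$, are independent with laws $D_t$. We write $\mathbb E_t$ for expectation under $D_t$. Let $n=mk$. Bag $j$ consists of steps $(j-1)k+1,\dots,jk$, and $\alpha_j$ is its average label. The learner sees $x_1,\dots,x_n$ and $\alpha_1,\dots,\alpha_m$.

Given a class $\mathcal H$ and a loss $\ell$ with values in $[0,1]$, the output $\hat h$ is evaluated on the current distribution:
$$\mathcal L(h)=\mathbb E_n[\ell(h(x),y)],\qquad \mathrm{Reg}(\hat h)=\mathcal L(\hat h)-\min_{h\in\mathcal H}\mathcal L(h).$$
We make the usual measurability assumptions and assume that minima are attained. The letters $c,C$ denote positive universal constants. Our lower bounds allow randomized, improper learners that know $\Delta$.

**Drift.** Let $\Delta\in[0,1]$. We use three conditions.

- The sequence has *drift $\Delta$* if $\mathrm{TV}(D_t,D_{t+1})\le\Delta$ for all $t$. This is our main model.
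- It has *Hellinger drift $\Delta$* if $H(D_t,D_{t+1})\le\Delta$, where $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. This implies drift $\Delta$, since $\mathrm{TV}\le H$.
- It has *bag-level drift $\Delta$* if $D_t$ is constant on each bag and adjacent bags are within total variation $k\Delta$.

A learner is *order-blind* if it uses the features of each bag only as a multiset. It may still use the order of the bags.

**The rate.** Put
$$s=k^{3/2}\Delta,\qquad \Gamma=s^2+s^4 .$$
The expected count can move by $k^2\Delta$ from one bag to the next, and $s$ measures this movement in units of $\sqrt k$. For $d\ge1$ define
$$R_1(d)=\max\Big\{\sqrt{d/m},\ (dk\Delta)^{1/3}\Big\},\qquad R_2(d)=\max\Big\{(d\Gamma/m)^{1/3},\ (dk\Delta\Gamma)^{1/4}\Big\},$$
$$R(d)=\min\big\{1,\max\{R_1(d),R_2(d)\}\big\}.$$
As $m\to\infty$ this has the order stated in the abstract. The number of bags recent enough to be useful at accuracy $\epsilon$ is about
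$$N(\epsilon)=\min\{m,\ \epsilon/(k\Delta)\}.$$
Directly from the definitions,
$$\epsilon\ge R_1(d)\iff N(\epsilon)\ge \frac d{\epsilon^2},\qquad\quad \epsilon\ge R_2(d)\iff N(\epsilon)\ge \frac{d\,\Gamma}{\epsilon^3}.\tag{1}$$

**Complexity.** Write $\ell(h(x),y)=f^0_h(x)+yf^1_h(x)$, and let $\mathcal F=\{f_h^0,f_h^1:h\in\mathcal H\}$. We say that $(\mathcal H,\ell)$ has *complexity $d\ge1$* if, for all finite sequences of points $x_u$ and reals $c_u$,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_u\pm\, c_uf(x_u)\Big|\le\Big(d\sum_uc_u^2\Big)^{1/2},\tag{2}$$
where the signs are independent and uniform. A finite class has complexity $2\log(4|\mathcal H|)$ under any loss. A class of VC dimension $d$ has complexity $Cd$ under zero-one loss. This follows from Dudley's integral and the VC covering bound, applied to the measure with weights proportional to $c_u^2$ (Vershynin, 2018, Chapter 8).

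## 3. Warmup: Two Functions and Unordered Bags

Let $\mathcal X=\{-1,1\}$ and let $\mathcal H$ consist of the two nonconstant classifiers. Suppose that $x$ is uniform and $\mathbb P(y=1\mid x)=\frac12+\epsilon\theta x$ for an unknown sign $\theta$. An unordered bag reveals two numbers, the sum of its features and the sum of its labels. They are nearly Gaussian, so $\theta$ is visible essentially only through their covariance $k\epsilon\theta$.

Now let the feature mean and the base rate both fluctuate from bag to bag, by about $k\Delta$. Each sum then moves by about $k^2\Delta$, which adds a covariance of order $k^4\Delta^2$, of either sign. If $\epsilon$ is small compared with $k^3\Delta^2=s^2$, the two covariances can cancel.

**Theorem 3.1.** *For this class under zero-one loss, for all $k,m,\Delta$ and every order-blind learner, there is a sequence with drift $\Delta$ on which*
$$\mathbb E\,\mathrm{Reg}(\hat h)\ge c\min\Big\{1,\frac{k^3\Delta^2}{\log(2k)}\Big\}.$$
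*Under bag-level drift $\Delta$, the same bound holds for every learner.*

Complete proofs of all results are in the appendices. The bound does not improve with the number of bags. To beat it, a learner must look at the order within a bag.

## 4. Empirical Risk Minimization

**Algorithm 1 (Border ERM).** *Input:* a number of pairs $J$ and a border width $r\le k$.

1. Group the last $2J$ bags into $J$ pairs of adjacent bags.
2. In pair $j$, let $I_j$ consist of the last $r$ steps of the earlier bag and the first $r$ steps of the later one.
3. For $t\in I_j$, let $\alpha$ be the proportion of the bag containing $t$, and let $\alpha'$ be the proportion of the other bag in the pair. Set
$$\tilde y_t=k\alpha-(k-1)\alpha'.$$
4. Output a minimizer over $\mathcal H$ of $\frac1J\sum_j\hat{\mathcal L}_j(h)$, where
$$\hat{\mathcal L}_j(h)=\frac1{2r}\sum_{t\in I_j}\Big[\tilde y_t\,\ell(h(x_t),1)+(1-\tilde y_t)\,\ell(h(x_t),0)\Big].$$

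The algorithm needs no estimate of the base rate or of the feature distribution. We say that it is *tuned for $d$* if, with $\epsilon=R(d)\le\frac12$,
$$J=\lfloor N(\epsilon)/2\rfloor,\qquad r=\min\big\{k,\ \lfloor\epsilon/(k\Delta)^2\rfloor\big\}.\tag{3}$$
For $\Delta=0$ this means $r=k$. If $R(d)>\frac12$, any output in $\mathcal H$ satisfies the guarantees below.

**Theorem 4.1.** *Let $(\mathcal H,\ell)$ have complexity $d$. On every sequence with drift $\Delta$, Algorithm 1 tuned for $d$ satisfies*
$$\mathbb E\,\mathrm{Reg}(\hat h)\le C\,R(d).$$

*Proof sketch.* The main part of the estimator multiplies the difference of the two counts by the difference of the averages of $f_h^1$ on the two sides of the border. The covariance of these factors recovers the covariance of $f^1_h(x)$ and $y$. The product of their means is a bias. The first mean is at most $k^2\Delta$, while the second is only $O(r\Delta)$. Uniformly over $\mathcal H$, the error is of order
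$$\underbrace{Jk\Delta}_{\text{stale data}}\ +\ \underbrace{k^2r\Delta^2}_{\text{confounding}}\ +\ \underbrace{\sqrt{\frac{d\,(k+k^4\Delta^2)}{rJ}}}_{\text{sampling noise}}.$$
The choice (3) makes each term $O(\epsilon)$. ∎

Under Hellinger drift, each of these errors scales with the distance between the hypotheses being compared. This gives fast rates for square loss. Let $h^\star(x)=\mathbb E_n[y\mid x]$ and $\gamma=\min_{h\in\mathcal H}\mathbb E_n[(h(x)-h^\star(x))^2]$.

**Theorem 4.2.** *Let $\mathcal H$ be a finite class of $[0,1]$-valued functions, let $\ell$ be the square loss, let $\delta\in(0,1)$, and put $d=\lceil8\log(|\mathcal H|^2/\delta)\rceil$. There is a learner, based on the estimates $\hat{\mathcal L}_j$, which on every sequence with Hellinger drift $\Delta$ satisfies*
$$\mathrm{Reg}(\hat h)\le C\big(R(d)^2+\sqrt\gamma\,R(d)\big)$$
*with probability at least $1-\delta$.*

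The regret is $O(R(d)^2)$ as soon as the *current* distribution is realizable. For $\Delta=0$, regret $\beta$ is reached with $O\big((\gamma+\beta)\beta^{-2}d\big)$ bags. This recovers Theorem 4.1 of Busa-Fekete et al. (2025) without its factor $\log(k/\beta)$, which Applebaum et al. (2025) also removed. Like them, we use a median-of-means comparison in the style of Lugosi & Mendelson (2020).

Lepski's (1991) method removes the need to know the drift.

**Corollary 4.3.** *In the setting of Theorem 4.1, for every $\delta\in(0,\frac12]$ there is a learner that does not know $\Delta$ and has regret at most $C\,R\big(d\log\frac{4\log(2n)}{\delta}\big)$ with probability at least $1-\delta$.*

## 5. A Matching Lower Bound

Algorithm 1 may discard almost all feature vectors, and it uses the counts only linearly. Nevertheless, it cannot be improved.

**Theorem 5.1.** *Fix any $k,m,\Delta$.*

1. *Let $\mathcal H$ be any class of VC dimension $d\ge2$, under zero-one loss. For every learner there is a sequence with Hellinger drift $\Delta$ on which $\mathrm{Reg}(\hat h)\ge cR(d)$ with probability at least $1/7$.*
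2. *For every integer $d\ge1$ there is a class of $2^d$ functions with the following property under square loss. For every learner there is a sequence with Hellinger drift $\Delta$ and $\gamma=0$ on which $\mathrm{Reg}(\hat h)\ge cR(d)^2$ with probability at least $1/7$.*

*Proof sketch.* In each bag the adversary shifts the expected count by $B\xi$, where $B\asymp k^2\Delta$ and $\xi$ has a smooth density $q$ on $[-1,1]$. An example moves the expected count by $\pm\epsilon$, which looks like a change of $\pm\epsilon/B$ in $\xi$. Tilting the feature distribution by $(\epsilon/B)\,q'(\xi)/q(\xi)$ hides this effect to first order.

The tilt changes from bag to bag, and the drift constraint forces it to fade out over about $r\asymp\epsilon/(k\Delta)^2$ steps at each end of a bag. These are the examples that Algorithm 1 keeps. The score $q'/q$ is unbounded, so we choose a fade that also depends on $\xi$. An integration by parts then shows that a bag carries total Fisher information $O(\epsilon^3/\Gamma)$, which matches (1). ∎

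**Corollary 5.2.** *For every class of VC dimension $d\ge2$ and all $k,m,\Delta$, the minimax expected regret under zero-one loss satisfies the following.*

1. *Under drift $\Delta$, it is $\Theta(R(d))$.*
2. *For order-blind learners under drift $\Delta$, and for arbitrary learners under bag-level drift $\Delta$, it lies between*
$$c\min\{1,\ R_1(d)+s^2/\log(2k)\}\qquad\text{and}\qquad C\min\{1,\ R_1(d)+s^2\}.$$
3. *Under drift $\Delta$, if the partition of the $n$ steps into bags of size $k$ can be chosen in advance, it is $\Theta(\min\{1,R_1(d)\})$. This is attained by splitting blocks of $2k$ steps into their odd and even steps.*

For example, take $\Delta=k^{-3/2}$, constant $d$ and a long stream. The optimal regret is $\Omega(1/\log k)$ with unordered bags, $\Theta(k^{-1/8})$ with ordered bags, and $\Theta(k^{-1/6})$ with interleaved bags.

## 6. Stochastic Gradient Descent

Surrogate labels can lie outside $[0,1]$, so the objective of Algorithm 1 need not be convex even when the loss is. A one-pass gradient method avoids this difficulty.

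Let $\mathcal W$ be a closed convex subset of a Hilbert space, of diameter $\rho$. Let $\ell(w;x,y)$ be convex in $w$, with subgradients of norm at most $L$. Here the loss need not lie in $[0,1]$.

**Algorithm 2 (Border SGD).** Form the pairs and surrogate labels of Algorithm 1, tuned for $d=1$. Start from any $w_1\in\mathcal W$ and set
$$w_{j+1}=\Pi_{\mathcal W}\big[w_j-\eta\nabla\hat{\mathcal L}_j(w_j)\big],\qquad \eta=\frac{\rho}{LJ\,R(1)}.$$
Here $\nabla\hat{\mathcal L}_j$ is computed term by term from subgradients of $\ell$. Output $\bar w=\frac1J\sum_{j\le J}w_j$.

**Theorem 6.1.** *On every sequence with drift $\Delta$,*
$$\mathbb E\,\mathcal L(\bar w)-\min_{w\in\mathcal W}\mathcal L(w)\le C\rho L\,R(1).$$
*This is optimal up to a constant factor among all algorithms, already for linear losses in one dimension.*

The bound does not depend on the dimension. The proof applies the projected gradient inequality with the bias and variance bounds behind Theorem 4.1.

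## 7. Conclusions, Limitations, and Open Questions

We have determined the minimax regret of LLP under drift. Aggregation and drift interact through confounding, and the order of the examples within a bag, which is useless for i.i.d. data, improves the rate polynomially. Some questions remain.

- For order-blind learners and for bag-level drift, our bounds differ by a factor of up to $\log k$.
- Theorem 4.2 assumes Hellinger drift. We do not know the optimal realizable rate under total variation drift, or the optimal rate for noiseless labels.
- We treat binary labels and a uniform bound on the drift per step. Multiclass labels and rougher forms of drift are open.
- The results are theoretical. We have not evaluated the algorithms on data.

## A. Proofs for Section 3

In each lower bound proof, $c\le1/8$ is a small constant chosen last, and the constants $C$ do not depend on it.

### A.1. The hard family

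Let $\mathcal X_G=\{1,\dots,G\}\times\{-1,1\}$. For $\theta\in[-1,1]^G$ and $x=(i,z)$, write $\theta(x)=\theta_iz$. All our lower bounds draw $\theta$ uniformly from $\{-1,1\}^G$ and use distributions of the form
$$\mathbb P(x_t=x)=\frac{1+a_t\theta(x)}{2G},\qquad \mathbb P(y_t=1\mid x_t=x)=\frac12+\epsilon_t\theta(x)+b_t,\tag{4}$$
with $|a_t|,|b_t|,\epsilon_t\le1/8$. Put $\Delta_0=\Delta/16$ and
$$\epsilon_t=\max\{0,\ \epsilon-(n-t)\Delta_0\}.$$
For bag-level drift, we replace $\epsilon_t$ by its value at the last step of the bag.

A bag is *active* if some $\epsilon_t$ in it is positive. There are at most $16N(\epsilon)+1$ active bags. In all our constructions, the law of an inactive bag does not depend on $\theta$.

**Checking the drift.** Suppose that in one step $a_t$ changes by at most $2\Delta_0$, and $\epsilon_t$ and $b_t$ by at most $\Delta_0$. Then the probability of each pair $(x,y)$ changes by a factor within $1\pm12\Delta_0$. Since $H^2\le\chi^2$, the Hellinger drift is at most $\Delta$. For bag-level drift we allow $k$ times these changes between bags, which gives total variation at most $3k\Delta_0\le k\Delta$.

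**Normal approximation.** A sum of independent Bernoulli variables with mean $\mu$ and variance $v^2$ is within total variation $C/v$ of $\mathcal N(\mu,v^2)$ rounded to the nearest integer (Chen et al., 2011, Theorem 7.1). We also use the elementary bound
$$\mathrm{TV}\big(\mathcal N(\mu,v^2),\mathcal N(\mu',v'^2)\big)\le C\big(|\mu-\mu'|/v+|v'^2/v^2-1|\big).$$

Consider a bag with $|b_t|\le k\Delta\le\epsilon$, and set $v^2=\sum_t(\frac14-\epsilon_t^2)\ge k/5$. Given the features, the count $Y$ has variance $\sum_t\big(\frac14-(\epsilon_t\theta(x_t)+b_t)^2\big)$, which is within $3\epsilon k^2\Delta$ of $v^2$. Hence, given the features,
$$\mathrm{TV}\Big(Y,\ \text{rounded }\mathcal N\Big(\frac k2+\sum_t\big(\epsilon_t\theta(x_t)+b_t\big),\,v^2\Big)\Big)\le C\big(k^{-1/2}+\epsilon k\Delta\big).\tag{5}$$

### A.2. The bound without confounding

**Lemma A.1.** *Let $a_t=b_t=0$ and $\epsilon=c\min\{1,R_1(G)\}$. Every estimator of $\theta$ errs on at least $G/4$ coordinates in expectation. This holds for every fixed partition into bags of size $k$, and also for the bag-level version of $\epsilon_t$.*

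*Proof.* For every $\theta$, the features are uniform and each count is $\mathrm{Bin}(k,\frac12)$. Compare the data with the law under which features and counts are independent. This bounds $I(\theta;\text{data})$ by the sum over bags of the information between the features $X$ of a bag and its count $Y$, for fixed $\theta$. The features are independent, so
$$I(X;Y)\le\sum_tI(x_t;Y\mid X_{-t}).$$

Given $X_{-t}$, each other label in the bag can be generated as a fair coin with probability $\frac12$, and from another Bernoulli law otherwise. Reveal which labels are fair coins, and the values of the others. These variables are independent of $(x_t,y_t)$, so revealing them can only increase the information.

What remains of the count is $\mathrm{Bin}(K,\frac12)+y_t$, with $K\sim\mathrm{Bin}(k-1,\frac12)$ known. Given $x_t$, its likelihood ratio with respect to $\mathrm{Bin}(K+1,\frac12)$ at the value $u$ is
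$$1\pm\frac{4\epsilon_t}{K+1}\Big(u-\frac{K+1}2\Big).$$
The $\chi^2$-divergence is therefore $4\epsilon_t^2/(K+1)$, and $\mathbb E[1/(K+1)]\le2/k$. At most $\min\{n,16\epsilon/\Delta+k\}$ of the $\epsilon_t$ are positive, so
$$\sum_iI(\theta_i;\text{data})\le I(\theta;\text{data})\le\frac8k\sum_{t\le n}\epsilon_t^2\le128\,\epsilon^2\big(N(\epsilon)+1\big)\le256c^2G\le\frac G8 .$$
If coordinate $i$ is misestimated with probability $\pi_i$, Pinsker's inequality gives $I(\theta_i;\text{data})\ge2(\frac12-\pi_i)^2$. Hence the average of the $\pi_i$ is at least $\frac14$. ∎

### A.3. Proof of Theorem 3.1

Take $G=1$, $\Lambda=\sqrt{2\log(2k)}$ and $\epsilon=c\min\{1,s^2/\Lambda^2\}$. If $\epsilon<(k\Delta)^{1/3}$, Lemma A.1 gives the result, since in that construction a wrong prediction at $x=1$ costs regret $c\min\{1,R_1(1)\}$. Otherwise $k\Delta\le\epsilon^3$ and
$$\epsilon^{-2}\le\frac{\epsilon}{k\Delta}=\frac{\epsilon\sqrt k}s\le c\sqrt k.\tag{6}$$
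In particular $k\ge4$.

**Construction.** Let $e_t$ be the distance from $t$ to the nearer end of its bag, so that $e_t=0$ at both ends. For bag-level drift, take $e_t=k/2$ instead. In both cases the sum of $e_t$ over a bag is at least $k^2/8$.

For each bag draw an independent $\xi\sim\mathcal N(0,1)$. Replace it by $0$ if $|\xi|>\Lambda$, which has probability at most $1/k$. Let $\bar\epsilon$ be the last value of $\epsilon_t$ in the bag, and set
$$b_t=\frac{\Delta_0e_t}{\Lambda}\,\xi,\qquad a_t=-g\,b_t,\qquad B=\frac{\Delta_0}{\Lambda}\sum_te_t\ge\frac{s\sqrt k}{128\Lambda},$$
where $g$ solves
$$\bar\epsilon\,(k+g^2B^2)=gB^2.\tag{7}$$
For small $c$ we have $\epsilon k/B^2\le\frac12$. The intermediate value theorem then gives a solution $g\in[0,2\bar\epsilon k/B^2]$. It satisfies $g\le1$ and $gB\le\sqrt k$. The drift conditions of Section A.1 hold.

**Indistinguishability.** Put $z_t=\theta(x_t)$ and $U=\sum_tz_t$. An order-blind learner sees $(\theta U,Y)$ for each bag, and the law of $(U,Y)$ does not depend on $\theta$. Under bag-level drift the examples in a bag are exchangeable, so this pair is sufficient for every learner.

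With independent standard normals $\xi,\omega_1,\omega_2$, define
$$U^*=-gB\xi+\sqrt k\,\omega_1,\qquad Y^*=\frac k2+\bar\epsilon\,U^*+B\xi+v\,\omega_2 .$$
By (7) these variables are uncorrelated. Hence $(U^*,Y^*)$ and $(-U^*,Y^*)$ have the same law. This remains true after rounding $U^*$ to $k+2\mathbb Z$ and $Y^*$ to $\mathbb Z$.

We compare $(U,Y)$ with the rounded pair, conditionally on $\xi$ with $|\xi|\le\Lambda$, in four steps.

1. Replace $Y$ by a rounded normal using (5).
2. Replace $\sum_t\epsilon_tz_t$ in its mean by $\bar\epsilon U$. Since $\mathbb E\big|\sum_t(\epsilon_t-\bar\epsilon)z_t\big|\le k\Delta(\sqrt k+gB|\xi|)$, this costs at most $Ck\Delta(1+|\xi|)$.
3. Replace $U$ by the rounded $U^*$. The variable $(U+k)/2$ is a Bernoulli sum, and $U$ has mean $-gB\xi$ and variance $k-\sum_ta_t^2$. This costs at most $C(k^{-1/2}+k^2\Delta^2)$.
4. In the mean of $Y$, replace the rounded $U^*$ by $U^*$. This costs at most $Ck^{-1/2}$.

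After averaging over $\xi$ and adding the truncation probability, the error per bag is at most $C(k^{-1/2}+k\Delta)$. There are at most $17\epsilon/(k\Delta)$ active bags. By (6), the learner's observations under $\theta=1$ and $\theta=-1$ are within total variation $C(c+\epsilon)\le\frac12$.

Since $|b_n|\le\epsilon/2$, the Bayes classifier at time $n$ is the member of $\mathcal H$ determined by $\theta$. With probability at least $\frac14$ the learner disagrees with it at $x=1$, which costs at least $\epsilon/4$. Averaging over $\theta$ and the variables $\xi$ yields a fixed sequence with the claimed regret. ∎

## B. Proofs for Section 4

### B.1. The border estimator

We analyze the estimator in a form that does not require consecutive bags. There are $J$ disjoint pairs of bags $\mathcal B_j^+,\mathcal B_j^-$ of size $k$, and subsets $I_j^\pm\subseteq\mathcal B_j^\pm$ of size $r$. Let $I_j=I_j^+\cup I_j^-$, and let $\sigma_t=\pm1$ on $\mathcal B_j^\pm$.

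Let $\bar\alpha_j$ be the average label of pair $j$, and let $W_j=\sum_u\sigma_uy_u$ be the difference of its two counts. With $\lambda=1-\frac1{2k}$, the surrogate label is
$$\tilde y_t=\bar\alpha_j+\lambda\sigma_tW_j .$$
Let $\pi_j^\pm$ be the average of the feature distributions over $I_j^\pm$. Put $\bar\pi_j=(\pi_j^++\pi_j^-)/2$ and $\nu_j=(\pi_j^+-\pi_j^-)/2$, and write $\nu(f)=\int f\,d\nu$. Assume that for every $j$, and every $t$ in these bags,
$$\mathrm{TV}(D_t,D_n)\le\zeta,\qquad|\mathbb EW_j|\le A,\qquad\mathrm{TV}(\pi_j^+,\pi_j^-)\le\tau.\tag{8}$$
Define
$$T_j(f)=\frac1{2r}\sum_{t\in I_j}\tilde y_tf(x_t),\qquad V=\frac{k+A^2}r+k\tau^2 .$$

Let $p_t=\mathbb Ey_t$, $\eta_t=y_t-p_t$ and $\phi_t=f(x_t)-\mathbb E_tf$. We have $\tilde y_t-\mathbb E\tilde y_t=\eta_t+\sum_{u\ne t}w_{tu}\eta_u$, where $u$ ranges over the pair and the $w_{tu}\in[-1,1]$ are deterministic. Independence gives
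$$\mathbb ET_j(f)=\frac1{2r}\sum_{t\in I_j}\Big(\mathbb E_t[yf]+(\mathbb E\bar\alpha_j-p_t)\,\mathbb E_tf\Big)+\lambda\,\mathbb E[W_j]\,\nu_j(f),\tag{9}$$
and
$$\begin{aligned}T_j(f)-\mathbb ET_j(f)={}&\frac1{2r}\sum_{t\in I_j}(\mathbb E\tilde y_t)\phi_t+(\bar\alpha_j-\mathbb E\bar\alpha_j)\,\bar\pi_j(f)+\lambda(W_j-\mathbb EW_j)\,\nu_j(f)\\&+\frac1{2r}\sum_{t\in I_j}\big(\eta_t\phi_t-\mathbb E[\eta_t\phi_t]\big)+\frac1{2r}\sum_{t\in I_j}\sum_{u\ne t}w_{tu}\eta_u\phi_t .\end{aligned}\tag{10}$$
These identities also hold for functions $f$ with values in a Hilbert space.

**Lemma B.1.** *Assume (8).*

1. *If $\|f\|\le1$ pointwise, then $\|\mathbb ET_j(f)-\mathbb E_n[yf]\|\le4\zeta+A\tau$.*
2. *If $\mathbb E_t\|f\|^2\le F^2$ for all $t\in I_j$, then*
$$\mathbb E\|T_j(f)-\mathbb ET_j(f)\|^2\le C\Big(\frac{k+A^2}rF^2+k\|\nu_j(f)\|^2\Big).$$
3. *If $\mathcal F$ satisfies (2), then*
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1J\sum_j\big(T_j(f)-\mathbb ET_j(f)\big)\Big|\le C\sqrt{dV/J}.$$

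*Proof.* Part 1 follows from (9), using $\|\mathbb E_t[yf]-\mathbb E_n[yf]\|\le2\zeta$, $|\mathbb E\bar\alpha_j-p_t|\le2\zeta$ and $\|\nu_j(f)\|\le\tau$.

For part 2, note that $|\mathbb E\tilde y_t|\le1+A$, $\mathrm{Var}\,\bar\alpha_j\le1/k$ and $\mathrm{Var}\,W_j\le k$. Up to constants, the five terms of (10) have second moments at most
$$\frac{(1+A)^2F^2}r,\qquad\frac{F^2}k,\qquad k\|\nu_j(f)\|^2,\qquad\frac{F^2}r,\qquad\frac{kF^2}r .$$
For the last bound, summands with different unordered pairs $\{t,u\}$ are orthogonal.

For part 3 we use two consequences of (2). If the pairs $(c_u,x_u)$ are independent, symmetrization gives
$$\mathbb E\sup_f\Big|\sum_u\big(c_uf(x_u)-\mathbb E[c_uf(x_u)]\big)\Big|\le2\Big(d\sum_u\mathbb Ec_u^2\Big)^{1/2}.\tag{11}$$
If the $c_u$ are independent and centered, and the $\pi_u$ are fixed probability measures, then
$$\mathbb E\sup_f\Big|\sum_uc_u\pi_u(f)\Big|\le2\Big(d\sum_u\mathbb Ec_u^2\Big)^{1/2}.\tag{12}$$
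Indeed, draw $x_u\sim\pi_u$ independently and apply Jensen's inequality and (11).

Now average each term of (10) over $j$.

- The first contributes $C(1+A)\sqrt{d/(rJ)}$, by (11).
- The second contributes $C\sqrt{d/(kJ)}$, by (12).
- For the third, write $\nu_j=\frac\tau2(\pi_j'-\pi_j'')$ with probability measures $\pi_j',\pi_j''$. Then (12) gives $C\tau\sqrt{dk/J}$.
- In the fourth, each summand equals $\big(\eta_tf(x_t)-\mathbb E[\eta_tf(x_t)]\big)-\eta_t\mathbb E_tf$. By (11) and (12), it contributes $C\sqrt{d/(rJ)}$.
- For the fifth we decouple. Let $S$ be a uniformly random subset of the steps. The double sum is four times the expectation over $S$ of its restriction to $t\in S$, $u\notin S$. Condition on $S$ and on the examples outside $S$, and apply (11) with $c_t=\sum_{u\notin S}w_{tu}\eta_u$. Since $\mathbb Ec_t^2\le k$, the contribution is $C\sqrt{dk/(rJ)}$. ∎

**Lemma B.2.** *Under drift $\Delta$, Algorithm 1 satisfies (8) with $\zeta=2Jk\Delta$, $A=k^2\Delta$ and $\tau=r\Delta$. If it is tuned for $d$, with $\epsilon=R(d)\le\frac12$, then $r\ge1$ and*
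$$J\ge\frac d{4\epsilon^2}\ge d,\qquad\zeta\le\epsilon,\qquad A\tau\le\epsilon,\qquad V\le\frac{20J\epsilon^2}d .$$

*Proof.* For $A$, match each step of the earlier bag with the step $k$ later. For $\tau$, match each step on the earlier side of the border with the step $r$ later.

By (1), $N(\epsilon)\ge d/\epsilon^2\ge4$, so $J\ge N(\epsilon)/4$. Also $k\Delta\le\epsilon^3$, so $r\ge1$ and $k/r\le1+2s^2/\epsilon$. The bounds on $\zeta$ and $A\tau$ follow from (3). Finally, by (1),
$$V\le\Big(1+\frac{2s^2}\epsilon\Big)(1+s^2)+s^2\le1+\frac{4\Gamma}\epsilon\le\frac{5N(\epsilon)\epsilon^2}d .\qquad∎$$

### B.2. Proof of Theorem 4.1

We have $\hat{\mathcal L}_j(h)=\frac1{2r}\sum_{t\in I_j}f_h^0(x_t)+T_j(f_h^1)$. The first term has bias at most $\zeta$, and (11) controls its fluctuations. Together with Lemma B.1, this gives
$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1J\sum_j\hat{\mathcal L}_j(h)-\mathcal L(h)\Big|\le C\Big(\zeta+A\tau+\sqrt{dV/J}\Big).\tag{13}$$
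By Lemma B.2 the right side is at most $C\epsilon$. The regret of an empirical minimizer is at most twice the supremum. ∎

### B.3. Proof of Theorem 4.2

Tune for $d$, and let $\epsilon=R(d)\le\frac12$. Split the pairs into $d$ groups, each with at least $J/(2d)$ pairs. Let $Q(h,h')$ be the median over groups of the group average of $\hat{\mathcal L}_j(h)-\hat{\mathcal L}_j(h')$. Output a minimizer $\hat h$ of $\max_{h'}Q(h,h')$.

Write $\|\cdot\|_t$ for the $L^2(D_t)$ norm. For $|\varphi|\le1$, the triangle and Cauchy–Schwarz inequalities give
$$\|\varphi\|_t\le\|\varphi\|_u+H(D_t,D_u),\qquad|\mathbb E_t\varphi-\mathbb E_u\varphi|\le H(D_t,D_u)\big(\|\varphi\|_t+\|\varphi\|_u\big).\tag{14}$$

Fix $h,h'$, and put $f=h-h'$ and $F=\|f\|_n+\epsilon$. The difference of the two losses is $(h^2-h'^2)-2yf$, and $|h^2-h'^2|\le2|f|$. By (14), $\|f\|_t\le F$ throughout the last $2J$ bags, and $|\nu_j(f)|\le r\Delta F=\tau F$.

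By (9), (14) and Lemmas B.1 and B.2, each $\hat{\mathcal L}_j(h)-\hat{\mathcal L}_j(h')$ has bias at most $C\epsilon F$ and variance at most $CVF^2\le CJ\epsilon^2F^2/d$. By Chebyshev's inequality, each group average is within $C\epsilon F$ of $\mathcal L(h)-\mathcal L(h')$ with probability at least $\frac34$. The groups are independent. Hoeffding's inequality and a union bound show that, with probability at least $1-|\mathcal H|^2e^{-d/8}\ge1-\delta$,
$$\big|Q(h,h')-\big(\mathcal L(h)-\mathcal L(h')\big)\big|\le C\epsilon\big(\|h-h'\|_n+\epsilon\big)\quad\text{for all }h,h'.$$

Let $h^\circ$ be the best hypothesis in $\mathcal H$. Since $\|h-h^\star\|_n^2=\mathrm{Reg}(h)+\gamma$, we have $\|h-h^\circ\|_n\le\sqrt{\mathrm{Reg}(h)}+2\sqrt\gamma$. Comparisons between $h$ and $h^\circ$ therefore err by at most $\frac12\mathrm{Reg}(h)+\beta$, where $\beta=C(\epsilon^2+\epsilon\sqrt\gamma)$. Consequently,
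$$\tfrac12\mathrm{Reg}(\hat h)-\beta\le Q(\hat h,h^\circ)\le\max_{h'}Q(h^\circ,h')\le\beta .\qquad∎$$

### B.4. Proof of Corollary 4.3

Let $K=\lceil2\log_2n\rceil$ and $g=\lceil8\log((K+1)/\delta)\rceil$. For $0\le i\le K$, let $\epsilon_i$ be the value of $R(dg)$ at drift $2^{-i}$. These values are nonincreasing in $i$. Call $i$ *admissible* if $\epsilon_i\le\frac12$.

For each admissible $i$, tune for $dg$ and drift $2^{-i}$, and split the pairs into $g$ nearly equal groups. Let $M_i(h)$ be the median of the group averages of $\hat{\mathcal L}_j(h)$. Apply (13) and Markov's inequality to each group, and then Hoeffding's inequality. With probability at least $1-\delta$,
$$\sup_h|M_i(h)-\mathcal L(h)|\le C_0\epsilon_i\quad\text{for all admissible }i\text{ with }2^{-i}\ge\Delta,$$
where $C_0$ is a universal constant.

Let $\hat\imath$ be the largest admissible index such that $\sup_h|M_{\hat\imath}(h)-M_i(h)|\le2C_0\epsilon_i$ for all admissible $i\le\hat\imath$. Output a minimizer of $M_{\hat\imath}$, or any hypothesis if no index is admissible.

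Let $i^*\le K$ be the largest index with $2^{-i^*}\ge\Delta$. Either $2^{-i^*}\le2\Delta$, or $2^{-i^*}\le n^{-2}$ and hence $\epsilon_{i^*}\le C\sqrt{dg/m}$. In both cases $\epsilon_{i^*}\le CR(dg)$. If $i^*$ is not admissible, the claim is trivial. Otherwise $\hat\imath\ge i^*$ on the event above, so $M_{\hat\imath}$ is uniformly within $3C_0\epsilon_{i^*}$ of $\mathcal L$. ∎

## C. Proofs for Section 5

### C.1. Proof of Theorem 5.1

**Proposition C.1.** *For all $G,k,m,\Delta$ there is a random sequence of the form (4), with Hellinger drift $\Delta$, $a_n=b_n=0$ and $\epsilon_n=\epsilon=\Omega(R(G))$, on which every estimator of $\theta$ errs on at least $G/4$ coordinates in expectation.*

We first deduce the theorem. The number of errors is at most $G$, so it is at least $G/8$ with probability at least $1/7$. Given $\hat h$, estimate $\theta_i$ by $+1$ if $\hat h(i,1)\ge\frac12$ and by $-1$ otherwise. Each wrong coordinate adds at least $\epsilon/G$ to the excess zero-one risk over the Bayes classifier, and at least $\epsilon^2/(2G)$ to the excess square risk.

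For part 1, take $G=\lfloor d/2\rfloor$ and identify $\mathcal X_G$ with a shattered set. For part 2, take $G=d$ and $\mathcal H=\{\frac12+\epsilon\theta(\cdot):\theta\in\{-1,1\}^G\}$. In both cases the Bayes predictor at time $n$ lies in $\mathcal H$. Averaging gives a fixed sequence with the required property.

*Proof of Proposition C.1.* Let $\epsilon=c\min\{1,R_2(G)\}$. If $\epsilon<R_1(G)$, then $R(G)=O(\min\{1,R_1(G)\})$, and the construction of Lemma A.1 suffices. So assume $\epsilon\ge R_1(G)$. Then $\epsilon\ge cR(G)$, $k\Delta\le\epsilon^3$, and
$$\frac G{\epsilon^2}\le N(\epsilon)\le\frac{c^3G\,\Gamma}{\epsilon^3}.\tag{15}$$
Hence $\epsilon\le c^3\Gamma$. Since also $\epsilon\le c$, this gives
$$\epsilon\le c\min\{1,s^2\}\le cs,\qquad N(\epsilon)\le\frac\epsilon{k\Delta}=\frac{\epsilon\sqrt k}s\le c\sqrt k.\tag{16}$$
In particular $k\ge4$, and at most $17N(\epsilon)$ bags are active.

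**Step 1: the construction.** For $\xi\in(-1,1)$ write $\varrho=1-\xi^2$, and let $q$ be the probability density proportional to $\varrho^6$. Primes denote derivatives in $\xi$. For $M\ge0$ define
$$\chi_M(\xi)=\frac{M\varrho}{1+M\varrho},\qquad\psi_M(\xi)=\frac{(q\chi_M)'}q=-2\xi\Big(\frac{6M}{1+M\varrho}+\frac M{(1+M\varrho)^2}\Big).$$
Direct computation, using $q'/q=-12\xi/\varrho$, gives
$$\psi_0=0,\qquad|\partial_M\psi_M|\le14,\qquad|\psi_M|\le\frac{14}\varrho,\qquad|\psi_M'|\le\frac{46}{\varrho^2},\tag{17}$$
$$1-\chi_M\le\frac1{\varrho(1+M)},\qquad\Big|\psi_M-\frac{q'}q\Big|\le\frac{14}{\varrho^2(1+M)}.\tag{18}$$

Let $e_t$ be the distance from $t$ to the nearer end of its bag. With the sum taken over one bag, put
$$B=\Delta_0\sum_te_t\in\Big[\frac{\Delta_0k^2}8,\frac{\Delta_0k^2}4\Big],\qquad r=\frac{14\epsilon}{B\Delta_0},\qquad M_t=\frac{e_t}r .$$
Thus $B\asymp s\sqrt k$ and $1\le r\le C\epsilon k/s^2$. For each bag draw an independent $\xi\sim q$, and set
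$$b_t=\Delta_0e_t\,\xi,\qquad a_t=\frac{\epsilon_t}B\,\psi_{M_t}(\xi).$$

Both quantities vanish at the two ends of every bag. By (17), $(\epsilon/B)|\psi_{M_t}|\le\Delta_0e_t$, so $|a_t|,|b_t|\le k\Delta_0\le1/8$. Within a bag,
$$|a_{t+1}-a_t|\le\frac\epsilon B\cdot\frac{14}r+\frac{\Delta_0}\epsilon\cdot k\Delta_0\le2\Delta_0 .$$
By Section A.1, every realization of the sequence has Hellinger drift $\Delta$.

**Step 2: Gaussian counts.** In each active bag, replace the count by
$$Y^*=\frac k2+\sum_t\epsilon_t\theta(x_t)+B\xi+v\,\omega,\qquad\omega\sim\mathcal N(0,1),$$
with $v$ as in (5). For $\theta\in\{-1,1\}^G$, rounding these variables reproduces the law of all the data up to total variation
$$CN(\epsilon)\big(k^{-1/2}+\epsilon k\Delta\big)\le C(c+\epsilon^2),\tag{19}$$
by (5) and (16). We consider this Gaussian model for all $\theta\in[-1,1]^G$, keeping $v$ fixed.

**Step 3: the score of one bag.** Fix an active bag and a coordinate $i$. Let $f_t=z$ if $x_t=(i,z)$, and $f_t=0$ otherwise. Let $p$ be the joint density of the features $X$, the count $Y^*$ and the hidden variable $\xi$. Then
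$$\partial_{\theta_i}\log p=\sum_tf_t\Big(\frac{a_t}{1+a_t\theta(x_t)}+\frac{\epsilon_t\omega}v\Big),$$
$$\partial_\xi\log p=\frac{q'}q+Z+\frac{B\omega}v,\qquad\text{where }Z=\sum_t\frac{a_t'\,\theta(x_t)}{1+a_t\theta(x_t)}.$$
The score of the observed pair $(X,Y^*)$ is the conditional expectation of $\partial_{\theta_i}\log p$ given that pair.

Let $u_t:[-1,1]\to[0,1]$ be smooth functions, and set $\Xi=\sum_t\epsilon_tf_tu_t(\xi)/B$. Since $q(\pm1)=0$, we have $\int\partial_\xi(\Xi p)\,d\xi=0$ for every $(X,Y^*)$. Subtracting $\partial_\xi(\Xi p)/p$ therefore leaves the conditional expectation unchanged. The difference is
$$\begin{aligned}\Psi={}&\underbrace{\sum_tf_t\,\frac{\epsilon_t}B\Big(\psi_{M_t}-\frac{(qu_t)'}q\Big)}_{\Psi_1}+\underbrace{\frac\omega v\sum_tf_t\,\epsilon_t(1-u_t)}_{\Psi_2}\\&-\underbrace{\sum_tf_t\,\frac{a_t^2\,\theta(x_t)}{1+a_t\theta(x_t)}}_{\Psi_3}-\underbrace{\Xi Z}_{\Psi_4}.\end{aligned}$$
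By Jensen's inequality, the Fisher information $\mathcal I_i$ of the bag about $\theta_i$ is at most $\mathbb E\Psi^2$.

**Step 4: bounding the four terms.** Let $\kappa=\epsilon\sqrt k/B$. By (16), $\kappa\le C\epsilon/s\le1$ for small $c$. By (17), $\sum_ta_t^2\le C\kappa^2/\varrho^2$.

Condition on $\xi$. The $f_t$ are independent, with $\mathbb Ef_t^2=1/G$ and $|\mathbb Ef_t|\le|a_t|/G$. So for any coefficients $\beta_t$ depending only on $\xi$,
$$\mathbb E\Big[\Big(\sum_t\beta_tf_t\Big)^2\,\Big|\,\xi\Big]\le\frac{1+\sum_ta_t^2}G\sum_t\beta_t^2\le\frac C{G\varrho^2}\sum_t\beta_t^2.\tag{20}$$

We have $\sum_t(1+M_t)^{-2}\le2(1+r)\le4r$. By (18) and (20), two choices of $u_t$ are available.

- If $u_t=\chi_{M_t}$, then $\Psi_1=0$ and $\mathbb E[\Psi_2^2\mid\xi]\le C\epsilon^2r/(Gk\varrho^4)$.
- If $u_t=1$, then $\Psi_2=0$ and $\mathbb E[\Psi_1^2\mid\xi]\le C\epsilon^2r/(GB^2\varrho^6)$.

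For either choice, $|\Psi_3|\le2\sum_t|f_t|a_t^2$, so Cauchy–Schwarz gives
$$\mathbb E[\Psi_3^2\mid\xi]\le\frac4G\Big(\sum_ta_t^2\Big)^2\le\frac{C\kappa^4}{G\varrho^4}.$$

For $\Psi_4$, the summands of $Z$ are independent and centered given $\xi$. By (17) they are bounded by $z_0=C\epsilon/(B\varrho^2)$. For independent pairs $(P_t,Q_t)$ of centered variables, expanding the product shows that
$$\mathbb E\Big[\Big(\sum_tP_t\Big)^2\Big(\sum_tQ_t\Big)^2\Big]\le\sum_t\mathbb E[P_t^2Q_t^2]+3\sum_t\mathbb EP_t^2\sum_t\mathbb EQ_t^2 .$$
Apply this to $\Xi-\mathbb E[\Xi\mid\xi]$ and $Z$, and use $\mathbb E[Z^2\mid\xi]\le kz_0^2$ for the remaining part. With (20), we obtain
$$\mathbb E[\Psi_4^2\mid\xi]\le8kz_0^2\,\mathbb E[\Xi^2\mid\xi]\le\frac{C\kappa^4}{G\varrho^6}.$$

By the choice of $q$, $\mathbb E\varrho^{-6}$ is a finite constant. Taking the better choice of $u_t$ gives, for all $\theta\in[-1,1]^G$,
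$$\mathcal I_i\le\frac CG\Big(\frac{\epsilon^2r}{\max\{k,B^2\}}+\kappa^4\Big)\le\frac CG\Big(\frac{\epsilon^3}{\Gamma}+\frac{\epsilon^4}{s^4}\Big)\le\frac{C\epsilon^3}{G\,\Gamma}.\tag{21}$$
The last step uses $\epsilon\Gamma/s^4=\epsilon(1+s^{-2})\le2c$, which follows from (16).

**Step 5: conclusion.** Let $\theta,\theta'\in\{-1,1\}^G$ differ only in coordinate $i$. Along the segment between them, the derivative of the square root of the observed density has $L^2$ norm $\frac12\sqrt{\mathcal I_i}$. So the squared Hellinger distance for one bag is at most the right side of (21).

The bags are independent given $\theta$. By (15), the squared Hellinger distance for all the data in the Gaussian model is at most
$$17N(\epsilon)\cdot\frac{C\epsilon^3}{G\,\Gamma}\le Cc^3 .$$
Together with (19), the true laws under $\theta$ and $\theta'$ are within total variation $C(c^{3/2}+c+\epsilon^2)\le\frac12$, for small $c$. Each coordinate of a uniform $\theta$ is therefore misestimated with probability at least $\frac14$. ∎

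### C.2. Proof of Corollary 5.2

Part 1 combines Theorems 4.1 and 5.1. The lower bounds in parts 2 and 3 follow from Lemma A.1 and Theorem 3.1, placed on a shattered set as in Section C.1.

For the upper bounds we may assume $\epsilon=R_1(d)\le\frac12$. Take $J=\lfloor N(\epsilon)/2\rfloor\ge d/(4\epsilon^2)$ and $r=k$. The estimator is then order-blind, and $\zeta\le\epsilon$.

In part 2 we may also assume $s\le1$. In both drift models, (8) holds with $A=k^2\Delta$ and $\tau=k\Delta$. Hence $A\tau=s^2$ and $V\le3$.

In part 3, count blocks of $2k$ steps backward from time $n$, and pair the odd and even steps of each block. Then (8) holds with $A=k\Delta$ and $\tau=\Delta$. Since $k\Delta\le\epsilon^3$, we have $A\tau\le\epsilon$ and $V\le3$.

In both cases (13) gives the claim. ∎

## D. Proofs for Section 6

Let $\epsilon=R(1)$. The regret never exceeds $\rho L$, so assume $\epsilon\le\frac12$. For fixed $w$, write the chosen subgradient as $f^0(x)+yf^1(x)$, with $\|f^0\|\le L$ and $\|f^1\|\le2L$. Its expectation under $D_n$ is a subgradient $\nabla\mathcal L(w)$, and
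$$\nabla\hat{\mathcal L}_j(w)=\frac1{2r}\sum_{t\in I_j}f^0(x_t)+T_j(f^1).$$

The iterate $w_j$ is independent of pair $j$. Put $g_j=\nabla\hat{\mathcal L}_j(w_j)$. Lemmas B.1 and B.2, together with $J\epsilon^2\ge\frac14$, give
$$\big\|\mathbb E[g_j\mid w_j]-\nabla\mathcal L(w_j)\big\|\le CL\epsilon,\qquad\mathbb E\|g_j\|^2\le CL^2(1+V)\le CL^2J\epsilon^2 .$$

For any $w^*\in\mathcal W$, nonexpansiveness of the projection yields
$$\sum_{j\le J}\langle g_j,w_j-w^*\rangle\le\frac{\rho^2}{2\eta}+\frac\eta2\sum_{j\le J}\|g_j\|^2 .$$
Taking expectations and using the convexity of $\mathcal L$,
$$\mathbb E\,\mathcal L(\bar w)-\mathcal L(w^*)\le\frac{\rho^2}{2\eta J}+C\eta L^2J\epsilon^2+C\rho L\epsilon\le C\rho L\epsilon .$$

For the lower bound, apply Proposition C.1 with $G=1$, identifying $\mathcal X_1$ with $\{-1,1\}$. Take $\mathcal W=[-\rho/2,\rho/2]$ and $\ell(w;x,y)=-Lwx(2y-1)$. With $\epsilon=\Omega(R(1))$ as in that proposition, $\mathcal L(w)=-2L\epsilon\theta w$. With probability at least $\frac14$ the output satisfies $\theta w\le0$, and its regret is then at least $\rho L\epsilon$. ∎
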